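\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{[\![#1]\!]}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{An Exponential Gap Between Greedy and Randomized Kaczmarz Methods for Consistent Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that greedy row selection can make the Kaczmarz method exponentially slower than random selection on ill-conditioned systems. Consider real systems with $m$ unit rows whose solution is a combination of the rows with coefficients of $\ell_1$ norm at most one. Started from zero, the randomized Kaczmarz method reaches root mean square error $\delta$ in $\lceil m\delta^{-2}\rceil$ iterations. We prove that, for even $m\ge4$ and small $\delta$, every rule that secures a fraction $1/Q$ of the largest possible one-step decrease needs more than $cQ^{-2}\ee^{cm/Q}\delta^{-2}$ iterations on one explicit system of this class. This covers the greedy method of Li and Zhang ($Q=1$) and the greedy randomized method of Bai and Wu ($Q=2$). For the former we also prove the upper bound $81^{\rank(A)}\delta^{-2}$, and we show that its dimension-free worst-case exponent, $\delta^{-5.47\ldots}$, is approached by banded systems with only $O(\log(1/\delta))$ rows.
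\end{abstract}

\section{Introduction}
Let a consistent linear system
\begin{equation}\label{sys}
Ax=b
\end{equation}
be given, with $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. The Kaczmarz method \cite{Kac} projects onto the hyperplane of one equation at a time, and its variants differ in how they choose the working row. In 2009, Strohmer and Vershynin \cite{SV} obtained a linear rate for the randomized Kaczmarz (RK) method. Many rules that prefer large residuals were then analyzed; see for example \cite{Nut,DHN,Ste}. In 2018, Bai and Wu introduced the greedy randomized Kaczmarz (GRK) method \cite{BW1} and its relaxed version (RGRK) \cite{BW2}, whose guaranteed convergence factor improves as the selection becomes greedier. In 2020, Li and Zhang \cite{LZ} proposed the greedy Kaczmarz (GK) method, which always takes a row of largest residual.

These analyses estimate the decrease in a single step, and they suggest that greedy selection never costs many more iterations than random selection. For an ill-conditioned matrix, however, a convergence factor says little until the number of iterations is comparable to the squared condition number. Before that, one needs bounds that are free of the condition number. Suppose that the rows have unit norm and that the solution is $A^{*}y$ with $\|y\|_1\le1$. Then the RK method has mean square error at most $m/k$ after $k$ iterations, by an argument of Nesterov \cite{Nes}. Related polynomial rates were proved by Reich and Zalas \cite{RZ} for cyclic projections and by Derezi\'nski and Dong \cite{DD} for the last iterate of the RK method.

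In this setting the GK method is matching pursuit \cite{MZ}. Its error is $O(k^{-0.182})$ in every dimension \cite{DT,KT,Sil}, and Klusowski and Siegel \cite{KS}, building on \cite{LT,Liv}, proved that the exponent of \cite{Sil} is sharp. Their example uses a new row in every iteration. It therefore has $m\ge k$, where the bound $m/k$ gives nothing either. This leaves open whether greedy methods have a bound $\mathrm{poly}(m)/k$, and how their worst case depends on the size of the system.

In the present paper, we show that the dependence is exponential. First, no rule that keeps a fixed fraction of the greedy one-step decrease has a bound $\mathrm{poly}(m)/k$ (Theorem~\ref{low}). Even replacing every hundredth RK step by a GK step destroys it. Second, for the GK and GRK methods, and for the RGRK method with a fixed positive parameter, the loss is at most exponential in $\rank(A)$ (Theorem~\ref{up}). Third, the GK method comes arbitrarily close to its dimension-free worst-case exponent on banded systems with $O(\log k)$ rows (Theorem~\ref{sharp}), and the order $\log k$ cannot be reduced. For comparison, the gap between cyclic and randomized coordinate descent found by Sun and Ye \cite{SY} is polynomial in the dimension.

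Section~\ref{sec2} fixes the notation and recalls the methods. The exponential bounds are proved in Section~\ref{sec3} and the sharp exponent in Section~\ref{sec4}. Section~\ref{sec5} compares the resulting iteration numbers.

\section{Notation and preliminaries}\label{sec2}
We write $A^{(i)}$ for the $i$th row of $A$, $r^{(i)}$ for the $i$th entry of a vector $r$, and $A^*$ for the transpose. The Euclidean norm is $\|\cdot\|$. All systems are real, and all rows have unit norm except in Theorem~\ref{up}. We start from $x_0=0$ and put
\[
x_\star=A^\dagger b,\qquad e_k=x_\star-x_k,\qquad r_k=b-Ax_k=Ae_k,\qquad B=\min\{\|y\|_1: A^*y=x_\star\}.
\]
Every method below has the form of Algorithm~\ref{alg}. If $r_k=0$, the iteration stays at $x_k$.

\begin{algorithm}
\caption{The Kaczmarz method with a selection rule}\label{alg}
\begin{algorithmic}
\STATE Input: $A$, $b$, $\ell$, and $x_0=0$
\STATE Output: $x_\ell$
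\FOR{$k=0,1,\ldots,\ell-1$}
\STATE Choose $i_k\in\{1,\ldots,m\}$ by the rule.
\STATE Set $x_{k+1}=x_k+r_k^{(i_k)}(A^{(i_k)})^*/\|A^{(i_k)}\|^2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For unit rows, the RK method draws $i_k$ uniformly, and the GK method takes a row with $|r_k^{(i_k)}|=\|r_k\|_\infty$. The RGRK method draws $i_k$ with probability proportional to $|r_k^{(i)}|^2$ from the rows with
\[
|r_k^{(i)}|^2\ge\theta\|r_k\|_\infty^2+(1-\theta)\|r_k\|^2/m,
\]
and the GRK method is the case $\theta=1/2$. For $0<t\le 1$, we call a rule \emph{$t$-greedy} if always $|r_k^{(i_k)}|\ge t\|r_k\|_\infty$. Thus the GK method is $1$-greedy, and the RGRK method with $\theta>0$ is $\sqrt\theta$-greedy.

By the Pythagorean theorem,
\begin{equation}\label{pyth}
\|e_{k+1}\|^2=\|e_k\|^2-|r_k^{(i_k)}|^2 .
\end{equation}
So $\|r_k\|_\infty^2$ is the largest decrease available in step $k$. We say that a rule has \emph{greedy constant} $Q\ge1$ on a system if
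\begin{equation}\label{G}
\sum_{l\ge k}\E\|r_l\|_\infty^2\le Q\,\E\|e_k\|^2\qquad\text{for all }k\ge0.
\end{equation}
By \eqref{pyth}, this holds whenever $\E|r_k^{(i_k)}|^2\ge\E\|r_k\|_\infty^2/Q$ for all $k$. Nothing else will be assumed about the rule. It may use the whole history, and even $x_\star$.

\begin{lemma}\label{consts}
On every system with unit rows, \eqref{G} holds with
\begin{enumerate}
\item[(a)] $Q=t^{-2}$ for a $t$-greedy rule;
\item[(b)] $Q=m/\beta$ for the rule of \cite{DHN}, which takes the largest residual in a uniformly random set of $\beta$ rows;
\item[(c)] $Q=m^{2/(p+2)}$ for the rule of \cite{Ste}, which draws $i_k$ with probability proportional to $|r_k^{(i)}|^p$, where $p>0$;
\item[(d)] $Q=q^2$ for any rule that makes at least one GK step in every $q$ consecutive steps.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate. In (b), a given row of largest residual is sampled with probability $\beta/m$. In (c), H\"older's inequality gives $\|r\|_{p+2}^{p+2}/\|r\|_p^p\ge m^{-2/(p+2)}\|r\|_{p+2}^2$. In (d), step $l$ changes each residual by at most $|r_l^{(i_l)}|$, so $\|r_k\|_\infty\le\sum_{l=k}^{k+q-1}|r_l^{(i_l)}|$. Now square, sum over $k$, and use the Cauchy--Schwarz inequality and \eqref{pyth}.
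\end{proof}

The benchmark is the following known estimate. We include its proof, which follows \cite{Nes}.

\begin{lemma}\label{rk}
The RK method satisfies $\E\|e_k\|^2\le mB^2/k$ for $k\ge1$.
\end{lemma}
\begin{proof}
Write $e_k=A^*y_k$, where $\|y_0\|_1=B$ and step $k$ subtracts $r_k^{(i_k)}$ from $y_k^{(i_k)}$. By \eqref{pyth}, this step decreases $\|y_k\|^2+\|e_k\|^2$ by $2y_k^{(i_k)}r_k^{(i_k)}$, whose conditional mean is $2\|e_k\|^2/m$. Hence $\sum_k\E\|e_k\|^2\le mB^2$, and $\|e_k\|$ is nonincreasing.
\end{proof}

Finally, we recall two dimension-free bounds, which are used only in Section~\ref{sec5} and to see that Theorem~\ref{sharp} is sharp. Temlyakov \cite{Tem} proved that every $t$-greedy rule satisfies
\begin{equation}\label{tem}
\|e_k\|\le B(1+t^2k)^{-t/(2(2+t))}.
\end{equation}
For the second bound, put $L=\log(1+\gamma)/(2+\gamma)$ and
\begin{equation}\label{M}
M(\gamma)=\min_{X\ge1}\,(X^{-1-\gamma}+X-1)=\frac{2+\gamma}{1+\gamma}\,\ee^{L}-1 .
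\end{equation}
The minimum is attained at $X=\ee^L$. The function $\gamma M(\gamma)$ equals $0.998\ldots$ at $1.15$ and $1.005\ldots$ at $1.16$. Let $\gamma_*=1.152\ldots$ be the root of $\gamma M(\gamma)=1$ between these points, and let
\[
\alpha_*=\frac{\gamma_*}{2(2+\gamma_*)}=0.1827\ldots .
\]
Sil'nichenko \cite{Sil} (see also \cite{KS}) proved that the GK method satisfies
\begin{equation}\label{sil}
\|e_k\|\le C_\alpha Bk^{-\alpha}\qquad\text{for every }\alpha<\alpha_*,
\end{equation}
with $C_\alpha$ independent of the system.

\section{The exponential gap}\label{sec3}
We first describe the hard system. Let $m=2J+2$ with $J\ge1$, let $v_1,\ldots,v_J,z_0,\ldots,z_J$ be the standard basis of $\mathbb R^{m-1}$, and put $v_0=0$. For $0<\eta\le1/3$, $0<\epsilon\le1/64$ and $0<s_0\le1/m$, define
\begin{equation}\label{hard}
s_j=s_0\epsilon^j,\qquad u_j=s_jv_j-\eta\sum_{l=j+1}^Js_lv_l,\qquad \sigma_j=\sqrt{1-\|u_j\|^2}.
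\end{equation}
Then $\|u_j\|\le2s_j$ and $\sigma_j^2\ge1/2$. The rows of $A$ are the unit vectors $u_j\pm\sigma_jz_j$ for $0\le j\le J$, and we call these two rows \emph{pair $j$}. We take $x_\star=-u_0$ and $b=Ax_\star$. Since $u_0$ is the average of pair $0$, we have $B\le1$.

The graded triangular pattern in \eqref{hard} is borrowed from Kahan's matrix \cite{Kah}. Pair $j$ removes the component of the error along $v_j$ in about $s_j^{-2}$ steps, and in doing so it multiplies all later components by about $1+\eta$. Steps on earlier pairs could undo this growth. Their residuals are small, however, and we will see that \eqref{G} leaves too little time for them.

For any sequence of working rows, write
\[
e_k=-\sum_{j=0}^Jy_j(k)u_j+\sum_{j=0}^J\zeta_j(k)z_j ,
\]
where $y(0)=(1,0,\ldots,0)$ and a step on pair $j$ adds $c_k=r_k^{(i_k)}$ to $y_j$. We omit the time argument when it is clear. With $Y_j=\sum_{i<j}y_i$, the coordinate $\xi_j=\ip{e}{v_j}$ satisfies
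\begin{equation}\label{xi}
\xi_j=s_j(\eta Y_j-y_j),\qquad Y_{j+1}=(1+\eta)Y_j-\xi_j/s_j\qquad(1\le j\le J).
\end{equation}
We also put $a_k=\|r_k\|_\infty$, $Z_j=(\sum_{l>j}\xi_l^2)^{1/2}$ and $X_j=(\|e\|^2-Z_j^2)^{1/2}$.

\begin{lemma}\label{det}
The following estimates hold for every sequence of working rows.
\begin{enumerate}
\item[(a)] For $0\le j\le J$, we have $X_j\le3a/s_j+\epsilon\|e\|$ and $Z_j\le2s_{j+1}\|y\|_1$.
\item[(b)] For $1\le j\le J$ and $k<k'$, the sum of $c_l^2$ over the steps $l\in[k,k')$ that use a pair $i<j$ is at most
\[
2X_{j-1}(k)^2+8\eta^2\sum_{k\le l<k'}\left(a_l^2+9s_{j+1}^2\|e_l\|^2\right).
\]
\item[(c)] For $1\le j\le J$, we have $|y_j(k)|\le4s_j\sum_{l<k}\|e_l\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau_j=\ip{e}{u_j}$. The residuals of pair $j$ are $\tau_j\pm\sigma_j\zeta_j$, so $|\tau_j|+\sigma_j|\zeta_j|\le a$. In particular, $\|\zeta\|\le\sqrt m\,a\le a/s_j$. Moreover, $\xi_i=\tau_i/s_i+\eta\sum_{l>i}\epsilon^{l-i}\xi_l$. By Young's convolution inequality, $(\xi_1,\ldots,\xi_j)$ has norm at most $2a/s_j+\epsilon\|e\|$. This gives the first bound in (a). The second follows from $|\xi_l|\le s_l\|y\|_1$.

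For (b), let $S_j=\sum_{l\ge j}s_l\xi_l$. From $S_j=\tau_j+(1+\eta)S_{j+1}$ we get $|S_j|\le a+3s_{j+1}\|e\|$. Let $P$ be the orthogonal projector onto the span of the $v_i$ and $z_i$ with $i<j$. Then $\|Pe\|\le X_{j-1}$, and steps on pairs $i\ge j$ do not change $Pe$. A row $g$ in a pair $i<j$ satisfies $\ip{e}{g-Pg}=-\eta S_j$. So a step on $g$ with residual $c$ gives
\[
\|P(e-cg)\|^2\le\|Pe\|^2-2c(c+\eta S_j)+c^2\le\|Pe\|^2-\tfrac12c^2+2\eta^2S_j^2 .
\]
Summing over the steps proves (b).

For (c), note that $\zeta_j(0)=0$ and that $\zeta_j$ changes only in steps on pair $j$. Just after such a step, $\sigma_j|\zeta_j|=|\tau_j|$. Hence a step on pair $j$ has size at most the current value of $|\tau_j|$ plus its value just after the preceding step on that pair, if there is one. Thus $|y_j(k)|\le2\sum_{l<k}|\tau_j(l)|$, and $|\tau_j|\le2s_j\|e\|$.
\end{proof}

We can now prove the lower bound.

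\begin{theorem}\label{low}
There is an absolute constant $c>0$, and for each $Q\ge1$ a number $\vartheta\in(0,1)$, with the following property. For every even $m\ge4$ and every $0<\delta\le\vartheta^m$, there is a system \eqref{sys} with $m$ unit rows and $B\le1$ on which every rule satisfying \eqref{G} has
\[
\E\|x_k-x_\star\|^2>\delta^2\qquad\text{for all}\quad k\le c\,Q^{-2}\,\ee^{cm/Q}\,\delta^{-2}.
\]
\end{theorem}
\begin{proof}
We use \eqref{hard} with $\eta=1/(4000Q)$ and $\epsilon=2^{-I}$, where the integer $I$ is large in terms of $Q$. The number $s_0$ is chosen at the end. Write $\nm{U}=(\E\|U\|^2)^{1/2}$ for a random scalar or vector $U$. The symbol $o(1)$ denotes a quantity that tends to zero with $\epsilon$ for fixed $Q$, uniformly in $j$, $J$, $s_0$ and the rule.

\emph{Step 1: phases and windows.} We define deterministic times $0=T_1<\cdots<T_J$. Given $T_j$ with $j<J$, put $k_0=T_j$. For $\nu=0,\ldots,I$, let
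\[
N_\nu=2^\nu\lceil600Qs_j^{-2}\rceil\le625\cdot 2^\nu Qs_j^{-2},\qquad\rho_\nu=\nm{e_{k_\nu}} .
\]
By \eqref{G}, we can choose $k_{\nu+1}\in(k_\nu,k_\nu+N_\nu]$ with $\nm{a_{k_{\nu+1}}}^2\le Q\rho_\nu^2/N_\nu$. Put $T_{j+1}=k_{I+1}$. We call $[T_j,T_{j+1})$ phase $j$, and the intervals $[k_\nu,k_{\nu+1})$ its windows. Lemma~\ref{det}(a) gives
\begin{equation}\label{X}
\nm{X_j(k_{\nu+1})}\le\tfrac14\,2^{-\nu/2}\rho_\nu,\qquad\nm{X_{j-1}(k_{\nu+1})}\le2\epsilon\rho_\nu .
\end{equation}
Let $W_j=\sum_{\nu=0}^I\sqrt{N_\nu}\,\rho_\nu$ and $V_j=1+W_1+\cdots+W_j$. By \eqref{pyth} and the Cauchy--Schwarz inequality, the sum of $|c_k|$ over window $\nu$ has norm $\nm{\cdot}$ at most $\sqrt{N_\nu}\rho_\nu$. Also, no window up to the end of phase $j$ is longer than $N_I$. Therefore
\begin{equation}\label{V}
\nm{\|y(k)\|_1}\le V_j\quad(k\le T_{j+1}),\qquad\sum_{k<T_{j+1}}\nm{e_k}\le\sqrt{N_I}\,V_j .
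\end{equation}

Let $h_j=\nm{Y_j(T_j)}$ and $\Gamma=200\sqrt Q$. We prove by induction that, for $1\le j\le J$,
\begin{equation}\label{H}
\nm{e_{T_j}-\eta s_jY_j(T_j)v_j}\le\eta^2s_jh_j,\qquad V_{j-1}\le\Gamma h_j,\qquad h_j\ge(1+\eta/2)^{j-1}.
\end{equation}
For $j=1$ this holds for small $\epsilon$, because $h_1=V_0=1$ and $e_0=\eta\sum_ls_lv_l$. Assume \eqref{H} for some $j<J$.

\emph{Step 2: the total movement in phase $j$.} We have $\rho_0\le2\eta s_jh_j$. From \eqref{X}, \eqref{V} and Lemma~\ref{det}(a), we get $\rho_{\nu+1}\le\rho_\nu/4+2s_{j+1}V_j$. Hence
\begin{equation}\label{rho}
\rho_\nu\le4^{-\nu}\rho_0+3s_{j+1}V_j .
\end{equation}
Multiplying by $\sqrt{N_\nu}$ and summing gives $W_j\le80\sqrt Q\,\eta h_j+300\sqrt{Q\epsilon}\,V_j$. Since $V_j\le\Gamma h_j+W_j$, it follows for small $\epsilon$ that
\begin{equation}\label{W}
W_j\le100\sqrt Q\,\eta h_j,\qquad V_j\le\Gamma(1+\eta/2)h_j .
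\end{equation}

\emph{Step 3: the earlier pairs move little.} Only steps on pairs $i<j$ change $Y_j$. We have $9N_\nu s_{j+1}^2\le Q$ for small $\epsilon$. So Lemma~\ref{det}(b) and \eqref{G} bound the expected sum of $c_k^2$ over such steps in window $\nu$ by $2\nm{X_{j-1}(k_\nu)}^2+16\eta^2Q\rho_\nu^2$. Here $\nm{X_{j-1}(k_0)}\le\eta^2s_jh_j$ by \eqref{H}, and the later windows are covered by \eqref{X}. The Cauchy--Schwarz inequality and \eqref{W} give, for small $\epsilon$,
\begin{align}
\nm{Y_j(T_{j+1})-Y_j(T_j)}
&\le\sum_{\nu=0}^I\sqrt{N_\nu}\left(2\nm{X_{j-1}(k_\nu)}+4\eta\sqrt Q\rho_\nu\right)\notag\\
&\le50\sqrt Q\,\eta^2h_j+(6\epsilon+4\eta\sqrt Q)W_j\le500Q\eta^2h_j=\tfrac18\eta h_j.\label{old}
\end{align}

\emph{Step 4: the end of phase $j$.} By \eqref{X}, \eqref{rho} and \eqref{W},
\begin{equation}\label{end}
\nm{X_j(T_{j+1})}\le\sqrt\epsilon\,(\epsilon^2\rho_0+3s_{j+1}V_j)=o(1)\,s_{j+1}h_j .
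\end{equation}
Since $|\xi_j|\le X_j$, the relations \eqref{xi}, \eqref{old} and \eqref{end} yield
\[
h_{j+1}\ge\big((1+\eta)(1-\eta/8)-o(1)\big)h_j\ge(1+\eta/2)h_j .
\]
Together with \eqref{W}, this proves the last two parts of \eqref{H} for $j+1$. For the first part, \eqref{xi} gives
\[
\|e-\eta s_{j+1}Y_{j+1}v_{j+1}\|\le X_j+s_{j+1}|y_{j+1}|+Z_{j+1}.
\]
At time $T_{j+1}$, Lemma~\ref{det} and \eqref{V} show that $\nm{y_{j+1}}\le100\sqrt{Q\epsilon}\,V_j$ and $\nm{Z_{j+1}}\le2\epsilon s_{j+1}V_j$. By \eqref{W} and \eqref{end}, the right side therefore has norm $o(1)s_{j+1}h_j$. This completes the induction.

\emph{Step 5: the last component.} Let $\chi=\nm{\xi_J(T_J)}$. By \eqref{H}, $\chi\ge\frac23\eta s_Jh_J$ and $\nm{e_{T_J}}\le2\chi$. The $v_J$ component of every row has modulus at most $s_J$. So in $k\le s_J^{-2}/16$ further steps, the change of $\xi_J$ has norm at most $s_J\sqrt k\cdot2\chi\le\chi/2$. For these $k$,
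\[
\nm{e_k}\ge\nm{e_{T_J+k}}\ge\tfrac13\eta(1+\eta/2)^{J-1}s_J .
\]
Let $\vartheta=\eta\epsilon/4$, and choose $s_0$ so that $\delta=\frac14\eta(1+\eta/2)^{J-1}s_J$. The assumption $\delta\le\vartheta^m$ ensures that $s_0\le1/m$. Then $\nm{e_k}>\delta$ for all $k\le\eta^2(1+\eta/2)^{m-4}\delta^{-2}/256$, which proves the theorem.
\end{proof}

\begin{remark}
The system depends only on $m$, $Q$ and $\delta$. Each realization of a $t$-greedy rule is itself a deterministic rule with $Q=t^{-2}$. So for the GK method, the GRK method and the RGRK method with $\theta>0$, the lower bound holds in every run, however ties are broken. On the same system, the RK method reaches the same accuracy, in mean square, in $\lceil m\delta^{-2}\rceil$ iterations.
\end{remark}

We next show that the loss of a $t$-greedy rule is at most exponential, whatever the condition number.

\begin{theorem}\label{up}
Let the rows of $A$ be nonzero and of norm at most one. Then every $t$-greedy rule satisfies
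\[
\|x_k-x_\star\|^2\le\left(1+\frac2t\right)^{4\rank(A)}\frac{B^2}{2tk},\qquad k=1,2,\ldots .
\]
In particular, the GK method satisfies $\|x_k-x_\star\|^2\le81^{\rank(A)}B^2/(2k)$.
\end{theorem}
\begin{proof}
We may assume that $e_k\ne0$. Put
\[
\rho_j=\|e_j\|,\qquad\hat e_j=e_j/\rho_j,\qquad c_j=|r_j^{(i_j)}|/\|A^{(i_j)}\|^2,\qquad B_j=B+\sum_{l<j}c_l .
\]
Then $e_j=A^*y_j$ with $\|y_j\|_1\le B_j$, so $|\ip{e_j}{e_l}|\le B_j\|r_l\|_\infty$. Moreover,
\[
tc_l\|r_l\|_\infty\le c_l|r_l^{(i_l)}|=\rho_l^2-\rho_{l+1}^2\le2\rho_l(\rho_l-\rho_{l+1}).
\]
Combining these inequalities, we obtain
\begin{equation}\label{corr}
\sum_{l=j}^{k-1}c_l\,|\ip{\hat e_j}{\hat e_l}|\le\frac{2B_j}{t\rho_j}\sum_{l=j}^{k-1}(\rho_l-\rho_{l+1})\le\frac{2B_j}t .
\end{equation}
Fix $j$, and let $F(s)=\ip{\hat e_j}{\hat e_l}^2$ for $s\in[B_l,B_{l+1})$ and $j\le l<k$. Then $0\le F\le1$, and $\int F\le2B_j/t$ by \eqref{corr}. Put $w_l=\log(B_{l+1}/B_l)$. Since $1/s$ is decreasing,
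\[
\sum_{l=j}^{k-1}w_l\ip{\hat e_j}{\hat e_l}^2=\int_{B_j}^{B_k}F(s)\frac{ds}s\le\int_{B_j}^{(1+2/t)B_j}\frac{ds}s=\log(1+2/t).
\]
Hence $S=\sum_{j<k}w_j\hat e_j\hat e_j^{\,*}$ satisfies $\|S\|_F^2\le2\log(1+2/t)\tr S$. Its rank is at most $\rank(A)$, so $(\tr S)^2\le\rank(A)\|S\|_F^2$. As $\tr S=\log(B_k/B)$, we get
\[
B_k\le(1+2/t)^{2\rank(A)}B .
\]
Finally, $\rho_j^2\le B_j\|r_j\|_\infty\le B_jc_j/t\le(B_{j+1}^2-B_j^2)/(2t)$. Summing over $j<k$ gives $k\rho_k^2\le B_k^2/(2t)$.
\end{proof}

\begin{remark}
The exponent $m/Q$ in Theorem~\ref{low} has the right order at both ends of the range $1\le Q\le m$. For $Q=1$ this follows from Theorem~\ref{up}. For $Q=m$, which is the greedy constant of the RK method, the exponential factor is bounded, in agreement with Lemma~\ref{rk}. We have not determined the best base of the exponential for the GK method.
\end{remark}

\section{The sharp exponent for small systems}\label{sec4}
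For fixed $Q$, Theorem~\ref{low} loses only a small power of $1/\delta$. We now show that the GK method can lose almost the whole power allowed by \eqref{sil}, still with logarithmically many rows. Two ideas are taken from \cite{LT,Liv,KS}: the error follows a self-similar path, and the solution is placed in the span of a few rows by appending a row that is never selected. The new ingredient is that a straight piece of the path, however many iterations it takes, is traced with three rows. Two rows are used alternately, and the third passes the error to the next piece.

The following lemma provides the inner products along the path.

\begin{lemma}\label{prof}
For every $\gamma\in(\gamma_*,1.16)$, there are $\mu'<\gamma$ and a smooth, even, compactly supported, positive definite function $\psi$ with $\psi(0)=1$, such that $\kappa(s)=\ee^{-\gamma s/2}\psi(s)$ satisfies $|\kappa'(s)|\le\mu'\ee^s$ for all $s\in\mathbb R$.
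\end{lemma}
\begin{proof}
On $[1.15,1.16]$ we have $L<1/4$, and \eqref{M} gives $M'=-L\ee^{-(1+\gamma)L}\in[-LM,0)$. So $M$ decreases and $\gamma M$ increases there. Hence $\mu=1/M(\gamma)$ satisfies $1.15<\mu<\gamma$. For $s\ge0$, define
\[
\kappa_0(s)=\begin{cases}1+\mu-\mu\ee^s,&s\le L,\\ \mu\ee^{-(1+\gamma)s},&s\ge L,\end{cases}
\qquad\kappa_0(-s)=\ee^{\gamma s}\kappa_0(s).
\]
By \eqref{M}, $\kappa_0$ is continuous, and it is $C^1$ away from $0$. We claim that $|\kappa_0'(s)|\le\mu\ee^s$. This is clear for $s>0$, and for $s\le-L$, where $\kappa_0(s)=\mu\ee^s$. For $-L<s<0$ and $X=\ee^{-s}$,
\[
\ee^{-s}\kappa_0'(s)=\mu(1+\gamma)X^{2+\gamma}-\gamma(1+\mu)X^{1+\gamma}.
\]
This increases with $X\ge1$ because $2\mu>\gamma$, and it runs from $\mu-\gamma$ to $\mu$. The claim follows, and integration gives $|\kappa_0(s)|\le\mu\ee^s$.

The function $\phi(s)=\ee^{\gamma s/2}\kappa_0(s)$ is even. With $\beta=1+\gamma/2$, the distribution $\beta^2\phi-\phi''$ consists of a point mass $2\mu-\gamma$ at $0$ and the density $(1+\mu)(1+\gamma)\ee^{\gamma|s|/2}$ on $[-L,L]$. Thus
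\[
(\beta^2+\omega^2)\widehat\phi(\omega)=2\mu-\gamma+2(1+\mu)(1+\gamma)\int_0^L\ee^{\gamma s/2}\cos(\omega s)\,ds .
\]
The integral is at least $-L/\pi-\frac L2(\ee^{\gamma L/2}-1)>-0.1$. So the right side exceeds $1.14-0.94>0$, and $\phi$ is positive definite.

Multiply $\phi$ by $\max\{1-|s|/R,0\}$, and convolve the product with a smooth, even, positive definite probability density supported in $[-1/R,1/R]$. Both operations preserve positive definiteness. The value $c_R$ of the result at $0$ tends to $1$ as $R\to\infty$. Let $\psi$ be the result divided by $c_R$. The bounds on $\kappa_0$ and $\kappa_0'$ give $|\kappa'(s)|\le c_R^{-1}(1+1/R)\ee^{\beta/R}\mu\ee^s$, and it suffices to take $R$ large.
\end{proof}

\begin{theorem}\label{sharp}
For every $\alpha>\alpha_*$ there is a constant $C$ with the following property. For every $\ell\ge2$, there is a system \eqref{sys} with unit rows, $B\le1$, $m,n\le C\log\ell$ and bandwidth at most $C$, on which the GK method meets no ties in its first $\ell$ steps and satisfies
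\[
\|x_k-x_\star\|\ge C^{-1}k^{-\alpha},\qquad k=1,\ldots,\ell .
\]
\end{theorem}
\begin{proof}
We may assume that $\alpha=\gamma/(2(2+\gamma))$ with $\gamma\in(\gamma_*,1.16)$. Take $\psi$, $\kappa$ and $\mu'$ from Lemma~\ref{prof}. We fix a small $h>0$ and then a large integer $j_0$, both independent of $\ell$. The notation $U\approx V$ means $U=(1+O(h))V$, with a constant that depends only on $\gamma$ and $\psi$. The symbols $v_j,z_j,w_j,z_*$ denote distinct standard basis vectors. The letters of Section~\ref{sec3} are now defined anew.

\emph{Step 1: a polygonal path.} By the Fej\'er--Riesz theorem, there are real numbers $p_0,\ldots,p_D$ with $\sum_lp_lp_{l+i}=\psi(ih)$ for all integers $i$. Put
\[
f_j=\ee^{-\gamma jh/2}\sum_{l=0}^Dp_lv_{j+l},\qquad u_j=\frac{f_j-f_{j+1}}{\ee^{(j+1)h}-\ee^{jh}},\qquad\tau_j=\frac\gamma2\,\ee^{-(1+\gamma)jh}.
\]
Then $\ip{f_j}{f_i}=\ee^{-\gamma jh}\kappa((i-j)h)$. So $\ip{f_j}{u_i}$ is $\ee^{-(1+\gamma)jh}$ times a weighted average of $-\ee^{-s}\kappa'(s)$ over $[(i-j)h,(i-j+1)h]$. Since $\kappa'(0)=-\gamma/2$, every $f$ on the segment $[f_j,f_{j+1}]$ satisfies
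\begin{equation}\label{path}
|\ip f{u_i}|\le\frac{2\mu'}\gamma\,\tau_j\quad\text{for all }i,\qquad\ip f{u_i}\approx\tau_j\quad\text{for }i=j-1,j .
\end{equation}
Moreover, $\|u_j\|^2=\ee^{-(2+\gamma)jh}\|u_0\|^2>0$. The ratio $q=\ip{f_{j+1}}{u_j}/\ip{f_j}{u_j}$ does not depend on $j$, lies in $(0,1)$, and satisfies $q\approx1$. Let $N_j$ be an even integer nearest to $\log(1/q)/(2\|u_j\|^2)$. Let $j_1$ be the first index $j\ge j_0$ with $N_j\ge\ell$, so that $j_1-j_0=O(\log\ell)$.

\emph{Step 2: the parameters.} We define numbers $\Pi_j$ backwards, for $j=j_1,\ldots,j_0$. Given $\Pi_{j+1}\in[\tau_{j+1}^2,3\tau_{j+1}^2]$, put
\[
\lambda_j=\frac{\Pi_{j+1}}{\ip{f_{j+1}}{u_j}},\qquad\hat f_j=f_{j+1}+\lambda_ju_j,\qquad q_j=\frac{\ip{\hat f_j}{u_j}}{\ip{f_j}{u_j}} .
\]
In this step, $o(1)$ refers to $j\to\infty$ with $h$ fixed, uniformly in $\Pi_{j+1}$. We have $q<q_j=q+o(1)$, so $\hat f_j$ lies inside $[f_j,f_{j+1}]$ when $j_0$ is large. Define $s_j>0$ by $(1-2s_j^2)^{N_j}=q_j$. Then $s_j=(1+o(1))\|u_j\|$. Put
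\begin{gather}
\tilde u_j=\frac{s_ju_j}{\|u_j\|},\qquad\sigma_j=\sqrt{1-s_j^2},\qquad\zeta_{j,l}=(1-2s_j^2)^l\,\frac{\ip{f_j}{\tilde u_j}}{\sigma_j}\quad(0\le l\le N_j),\notag\\
\Pi_j=\zeta_{j,0}^2+3\zeta_{j,N_j}^2-\lambda_j^2\|u_j\|^2-\Pi_{j+1}.\label{Pi}
\end{gather}
For $\pi_j=\Pi_j/\tau_j^2$, this recursion reads
\[
\pi_j=K-\ee^{-2(1+\gamma)h}\pi_{j+1}+o(1),\qquad K=(1+3q^2)\ip{f_0}{u_0}^2/\tau_0^2\approx4 .
\]
Start it at $\pi_{j_1+1}=\bar\pi:=K/(1+\ee^{-2(1+\gamma)h})\approx2$. Take $j_0$ so large that $s_j$ and the $o(1)$ terms above are at most $h^2$ in modulus for $j\ge j_0$. Then $|\pi_j-\bar\pi|\le h$ by induction, so the recursion is well defined. With $\omega_j=(\Pi_j-\zeta_{j,0}^2)^{1/2}$, we obtain
\begin{equation}\label{sizes}
\zeta_{j,l}\approx\tau_j,\qquad\omega_j\approx\tau_j,\qquad\lambda_j\approx2\tau_j .
\end{equation}

\emph{Step 3: the rows.} Let $f_{j,l}$ be the point of $[f_j,\hat f_j]$ with $\ip{f_{j,l}}{\tilde u_j}=\sigma_j\zeta_{j,l}$. Thus $f_{j,0}=f_j$ and $f_{j,N_j}=\hat f_j$. Define
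\[
E_{j,l}=f_{j,l}+(-1)^l\zeta_{j,l}z_j+\omega_jw_j,\qquad E_{j_1+1,0}=f_{j_1+1}+\Pi_{j_1+1}^{1/2}w_{j_1+1}.
\]
For $j_0\le j\le j_1$, we take the three rows
\[
g_j^\pm=\tilde u_j\pm\sigma_jz_j,\qquad d_j=\frac{E_{j,N_j}-E_{j+1,0}}{2\zeta_{j,N_j}} .
\]
Equation \eqref{Pi} says that $\|d_j\|=1$, and the definition of $\lambda_j$ says that $\ip{E_{j+1,0}}{d_j}=0$. Hence $d_j$ has residual $2\zeta_{j,N_j}$ at the error $E_{j,N_j}$, and a step on $d_j$ leads to $E_{j+1,0}$. At $E_{j,l}$, the row $g_j^\pm$ with sign $(-1)^l$ has residual $2\sigma_j\zeta_{j,l}\approx2\tau_j$, and the other one has residual zero. For $l<N_j$, a step on the first of them leads to $E_{j,l+1}$, because $1-2\sigma_j^2=-(1-2s_j^2)$.

We have $\|E_{j_0,0}\|^2\le3$. Let $\varsigma=\tau_{j_0+D}/3$ and $x_\star=\varsigma E_{j_0,0}$, append the two unit rows $x_\star\pm(1-\|x_\star\|^2)^{1/2}z_*$, and put $b=Ax_\star$. Then $B\le1$. List these two rows and $z_*$ first, and order the other rows and the basis vectors that occur by their index $j$. The matrix then has $O(\log\ell)$ rows and columns and bandwidth $O(D+1)$.

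\emph{Step 4: the GK method follows the path.} The selection does not change when the error is rescaled, so we may start from $E_{j_0,0}$. Suppose that the current error is $E_{j,l}$. We compare the residuals.

The rows $g_i^\pm$ with $i\ne j$ and $d_i$ with $i\ne j-1,j$ have residuals $\approx\ip{f_{j,l}}{u_i}$, by \eqref{sizes}. By \eqref{path}, their moduli are at most $(2\mu'/\gamma+O(h))\tau_j$. The two appended rows have residual zero if $j>j_0+D$, and residual of modulus at most $3\varsigma\le\tau_j$ otherwise. For $j>j_0$,
\[
2\zeta_{j-1,N_{j-1}}\ip{E_{j,l}}{d_{j-1}}=\lambda_{j-1}\ip{f_{j,l}}{u_{j-1}}-(-1)^l\zeta_{j,l}\zeta_{j,0}-\omega_j^2=\big(1-(-1)^l+O(h)\big)\tau_j^2 .
\]
So the residual of $d_{j-1}$ has modulus at most $(1+O(h))\tau_j$. Since $\mu'<\gamma$, all these moduli are strictly below $2\sigma_j\zeta_{j,l}$ when $h$ is small.

It remains to consider $d_j$. We drop the index $j$ from the parameters. Then
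\[
2\zeta_N\ip{E_{j,l}}{d_j}=\lambda\ip{f_{j,l}}{u_j}+(-1)^l\zeta_l\zeta_N+\omega^2 .
\]
The first term on the right is proportional to $\zeta_l$, and the whole expression equals $4\zeta_N^2$ at $l=N$. Therefore
\[
\ip{E_{j,l}}{d_j}=\frac{3+(-1)^l}2\,\zeta_l-\frac{\omega^2}{2\zeta_N}\left(\frac{\zeta_l}{\zeta_N}-1\right).
\]
For odd $l$, this is $\approx\tau_j$. For even $l\le N-2$, it is $\approx2\tau_j$ and in particular positive. In that case $1-\zeta_N/\zeta_l\ge4s^2\sigma^2$, and \eqref{sizes} gives
\[
\ip{E_{j,l}}{d_j}\le2\zeta_l\left(1-\frac{\omega^2\sigma^2}{\zeta_N^2}\,s^2\right)\le2\zeta_l\left(1-\tfrac34s^2\right)<2\sigma\zeta_l .
\]
For $l=N$, it equals $2\zeta_N>2\sigma\zeta_N$. Thus the largest residual is always attained at a single row, and the method passes through $E_{j,0},\ldots,E_{j,N_j},E_{j+1,0}$ for $j=j_0,\ldots,j_1$.

\emph{Step 5: the error.} Given $1\le k\le\ell$, let $j\ge j_0$ be the first index with $N_j\ge k$. Since $N_j$ is comparable to $\ee^{(2+\gamma)jh}$, we have $\ee^{(2+\gamma)jh}=O(k)$. Hence
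\[
\|e_k\|\ge\varsigma\|E_{j+1,0}\|\ge\varsigma\|f_{j+1}\|=\varsigma\,\ee^{-\gamma(j+1)h/2}\ge C^{-1}k^{-\alpha}.\qedhere
\]
\end{proof}

\begin{remark}
The results carry over to greedy Gauss--Seidel methods, whose study is suggested in \cite{LZ}. Exact coordinate descent on $F(y)=\frac12\|A^*y-x_\star\|^2$, started from zero with the Gauss--Southwell rule, has $F(y_k)=\frac12\|e_k\|^2$, where $e_k$ is the error of the GK method. In Theorem~\ref{sharp}, the Hessian of $F$ is banded, with unit diagonal and bounded norm, and $F$ has a minimizer of norm at most one. So $F(y_k)-\min F$ can exceed a constant times $k^{-0.366}$ in $O(\log k)$ variables. The usual $O(1/k)$ bounds for this rule involve the radius of the initial level set. That radius cannot be replaced by the initial distance to the minimizers, even at the cost of a factor polynomial in the dimension.
\end{remark}

\section{Comparison of iteration numbers}\label{sec5}
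For a given rule and $0<\delta\le1/2$, let $\mathrm{IT}(m,\delta)$ be the least $k$ such that $\E\|x_k-x_\star\|^2\le\delta^2$ on all real consistent systems with at most $m$ unit rows and $B\le1$. By Lemma~\ref{rk}, the RK method has $\mathrm{IT}(m,\delta)\le\lceil m\delta^{-2}\rceil$.

\begin{corollary}
\begin{enumerate}
\item[(a)] For every $t$-greedy rule there are $c_1,c_2>0$, depending only on $t$, such that
\[
c_1\min\{m,\log(1/\delta)\}\le\log\big(\delta^2\,\mathrm{IT}(m,\delta)\big)\le c_2\min\{m,\log(1/\delta)\}
\]
whenever this minimum is large enough in terms of $t$.
\item[(b)] For the GK method and $0<p<1/\alpha_*=5.47\ldots$, there is a constant $C$ such that $\mathrm{IT}(m,\delta)\ge\delta^{-p}/C$ whenever $m\ge C\log(1/\delta)$. No such bound holds for $p>1/\alpha_*$. If instead $m=o(\log(1/\delta))$, then $\mathrm{IT}(m,\delta)\le\delta^{-2-o(1)}$.
\end{enumerate}
\end{corollary}
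\begin{proof}
The upper bound in (a) follows from Theorem~\ref{up} and \eqref{tem}. For the lower bound, apply Theorem~\ref{low} with $Q=t^{-2}$ and the largest even $m'\le m$ such that $\delta\le\vartheta^{m'}$. The first claim in (b) is Theorem~\ref{sharp} with $\alpha=1/p$ and $\ell=\lceil\delta^{-p}\rceil$. The other two follow from \eqref{sil} and Theorem~\ref{up}.
\end{proof}

Table~\ref{tab} collects the bounds that follow from Lemmas~\ref{consts} and~\ref{rk} and Theorems~\ref{low} and~\ref{up}.

\begin{table}[ht]
\centering
\caption{Bounds on $\delta^2\,\mathrm{IT}(m,\delta)$ for large even $m$ and sufficiently small $\delta$. The parameters $\theta>0$, $q$ and $p>0$ are fixed. A dash means that no bound is claimed.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Rule&$Q$&Lower bound&Upper bound\\\hline
RK&$m$&--&$m+1$\\
GK&$1$&$\ee^{\Omega(m)}$&$81^m$\\
GRK and RGRK&$1/\theta$&$\ee^{\Omega(m)}$&$\ee^{O(m)}$\\
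One GK step in every $q$ steps&$q^2$&$\ee^{\Omega(m)}$&--\\
Probabilities proportional to $|r^{(i)}|^p$&$m^{2/(p+2)}$&$\ee^{\Omega(m^{p/(p+2)})}$&--\\
Largest residual among $\beta$ random rows&$m/\beta$&$c\,m^{-2}\ee^{c\beta}$&--\\\hline
\end{tabular}
\end{table}

These are worst-case statements, and the constants have not been optimized. They are consistent with the linear rates of \cite{BW1,BW2,LZ}, because the matrices used here are so ill-conditioned that those rates give no useful decrease in the range of $k$ considered. They also say nothing against the speed-ups reported there on random and sparse test matrices. They show that a better guarantee for each step can come with a much worse guarantee for the whole iteration.

\begin{thebibliography}{99}\small
\bibitem{BW1} Z.-Z. Bai and W.-T. Wu, On greedy randomized Kaczmarz method for solving large sparse linear systems, SIAM J. Sci. Comput., 40 (2018), pp. A592--A606.
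\bibitem{BW2} Z.-Z. Bai and W.-T. Wu, On relaxed greedy randomized Kaczmarz methods for solving large sparse linear systems, Appl. Math. Lett., 83 (2018), pp. 21--26.
\bibitem{DHN} J. A. De Loera, J. Haddock, and D. Needell, A sampling Kaczmarz--Motzkin algorithm for linear feasibility, SIAM J. Sci. Comput., 39 (2017), pp. S66--S87.
\bibitem{DD} M. Derezi\'nski and X. Dong, How AI settled the complexity of the oldest SGD algorithm, arXiv:2606.29593, 2026.
\bibitem{DT} R. A. DeVore and V. N. Temlyakov, Some remarks on greedy algorithms, Adv. Comput. Math., 5 (1996), pp. 173--187.
\bibitem{Kac} S. Kaczmarz, Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen, Bull. Int. Acad. Polon. Sci. Lett. A, 35 (1937), pp. 355--357.
\bibitem{Kah} W. Kahan, Numerical linear algebra, Canad. Math. Bull., 9 (1966), pp. 757--801.
\bibitem{KS} J. M. Klusowski and J. W. Siegel, Sharp convergence rates for matching pursuit, arXiv:2307.07679.
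\bibitem{KT} S. V. Konyagin and V. N. Temlyakov, Rate of convergence of pure greedy algorithm, East J. Approx., 5 (1999), pp. 493--499.
\bibitem{LZ} H. Li and Y. Zhang, A novel greedy Kaczmarz method for solving consistent linear systems, arXiv preprint, April 2020.
\bibitem{Liv} E. D. Livshits, Lower bounds for the rate of convergence of greedy algorithms, Izv. Math., 73 (2009), pp. 1197--1215.
\bibitem{LT} E. D. Livshitz and V. N. Temlyakov, Two lower estimates in greedy approximation, Constr. Approx., 19 (2003), pp. 509--523.
\bibitem{MZ} S. G. Mallat and Z. Zhang, Matching pursuits with time-frequency dictionaries, IEEE Trans. Signal Process., 41 (1993), pp. 3397--3415.
\bibitem{Nes} Yu. Nesterov, Efficiency of coordinate descent methods on huge-scale optimization problems, SIAM J. Optim., 22 (2012), pp. 341--362.
\bibitem{Nut} J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke, and A. Virani, Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph, in Proc. UAI, 2016; arXiv:1612.07838.
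\bibitem{RZ} S. Reich and R. Zalas, Polynomial estimates for the method of cyclic projections in Hilbert spaces, arXiv:2205.13843.
\bibitem{Sil} A. V. Sil'nichenko, Rate of convergence of greedy algorithms, Math. Notes, 76 (2004), pp. 582--586.
\bibitem{Ste} S. Steinerberger, A weighted randomized Kaczmarz method for solving linear systems, Math. Comp., 90 (2021), pp. 2815--2826.
\bibitem{SV} T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl., 15 (2009), pp. 262--278.
\bibitem{SY} R. Sun and Y. Ye, Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version, Math. Program., 185 (2021), pp. 487--520.
\bibitem{Tem} V. N. Temlyakov, Weak greedy algorithms, Adv. Comput. Math., 12 (2000), pp. 213--227.
\end{thebibliography}
\end{document}
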